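# On the Contraction Geometry of Projected Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Projected primal-dual dynamics is nonexpansive in the Euclidean norm. This paper determines when a change of geometry makes it a strict contraction, for a smooth strongly convex objective and a constraint matrix $A$ of full row rank. For linear inequality constraints, the classical dynamics contracts in an explicit norm whose square is piecewise quadratic, with no augmentation or preconditioning. No Riemannian metric can replace this norm when a constraint is weakly active. The rate obtained is optimal up to a squared logarithm, and it contains a square root of the condition number of $AA^T$ that is absent for equality constraints. For conic constraints, a necessary and sufficient condition for contraction is given. Polyhedral cones satisfy it. Second-order and semidefinite cones do not: for them the flow can have Lipschitz constant exactly one at all times, even though the saddle point is globally exponentially stable. Finally, the constant metrics whose projection restores Riemannian contraction for every cone are characterized by a matrix pencil. Almost every metric qualifies, and no block-diagonal metric does.

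## 1 Introduction

The projected primal-dual dynamics (PD dynamics) of Arrow, Hurwicz and Uzawa [3] descends the Lagrangian in the primal variable, ascends it in the multiplier, and keeps the multiplier feasible by projection. Its asymptotic stability is established in [4, 5]. For equality constraints, quadratic forms with a primal-dual cross term prove exponential stability [6] and contraction [7, 8]. Contraction is the stronger property. It compares any two trajectories, and so gives bounds that survive disturbances and time-varying data.

With inequality constraints, the cross term conflicts with the projection. For this reason Qu and Li [6, Remark 2] conjectured that the projected dynamics is not exponentially stable. Much of the later work changes the algorithm. Augmented Lagrangians give exponential stability [6, 9, 10] and contraction [11, 12]. Proximal and preconditioned flows are studied in [13]. Dirren et al. [14] prove contraction in quadratic norms for discrete methods with an off-diagonal preconditioner.

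Bansode et al. [1, 2] propose changing the geometry. They take the gradient and the projection in a metric with off-diagonal blocks, with the aim of making the gradient of the Lagrangian strongly monotone.

### 1.1 Motivation and contribution

The proposal of [1] raises two questions. In which geometries does the classical dynamics contract? When there is none, which changes of the projection metric restore contraction? The contributions are as follows.

- For linear inequalities, no Riemannian contraction metric exists at a weakly active constraint (Theorem 2.1), but an explicit contraction norm always exists (Theorem 3.2). In particular, the conjecture of [6] is false. A semi-global version holds for nonlinear convex constraints (Corollary 3.4).
- The worst-case contraction rate is determined up to a squared logarithm (Theorem 3.5).
- The cones for which contraction always holds are characterized (Theorem 4.1). They include polyhedral cones and exclude second-order and semidefinite cones (Corollary 4.2).
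- The constant projection metrics that make the approach of [1] work for all cones are characterized (Theorem 5.1). The metric of [1] is one of them, although the argument given there needs a correction (Remark 1).

### 1.2 Notations and preliminaries

The Euclidean norm is $\|\cdot\|$, and $\|z\|_M^2=z^TMz$. The positive and negative parts of a vector $y$ are $y_+$ and $y_-$, so $y=y_+-y_-$. The vector $y_S$ agrees with $y$ on the index set $S$ and vanishes elsewhere. For a closed convex set $\Omega$, $N_\Omega$ is the outer normal cone and $P_\Omega$ is the projection.

**Proposition 1.1** (Monotone inclusions, [15]). *Let $F$ be monotone and Lipschitz, and let $p$ be measurable and locally bounded. From each point of $\Omega$, the inclusion $\dot z\in-F(z)-N_\Omega(z)+p(t)$ has a unique locally absolutely continuous solution. Almost everywhere, $\dot z$ is the projection of $p-F(z)$ onto the tangent cone. Two solutions satisfy*

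$$\|z_1(t)-z_2(t)\|\le\|z_1(0)-z_2(0)\|+\int_0^t\|p_1-p_2\|.\tag{1}$$

A boundary point of a convex set is *smooth* if it has exactly one unit outer normal.

**Proposition 1.2** ([16, Theorem 18.8]). *A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth points.*

## 2 Saddle-point problem and projected primal-dual dynamics

Let $\Lambda\subseteq\mathbb R^m$ be a closed convex cone with nonempty interior and dual cone $\Lambda^*$. Consider

$$\text{minimize } f(x)\quad\text{subject to } b-Ax\in\Lambda^*,\qquad x\in\mathbb R^n.$$

The case $\Lambda=\mathbb R^m_+$ is the constraint $Ax\le b$.

**Assumption 1.** $f\in C^2$ and $\mu I\preceq\nabla^2f\preceq\ell I$, where $0<\mu<\ell$.

**Assumption 2.** $q_1I\preceq AA^T\preceq q_2I$, where $q_1>0$.

Both assumptions hold throughout, except in Corollary 3.4. Put $\kappa=q_2/q_1$ and $B=A^T(AA^T)^{-1}$, so that $AB=I$ and $\|B\|\le q_1^{-1/2}$.

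The Lagrangian $f(x)+\lambda^T(Ax-b)$ has a unique saddle point $z^*$ on $\Omega=\mathbb R^n\times\Lambda$. With $z=(x,\lambda)$, the PD dynamics with input $p$ is

$$\dot z\in-G(z)-N_\Omega(z)+p(t),\qquad G(z)=\begin{bmatrix}\nabla f(x)+A^T\lambda\\ b-Ax\end{bmatrix}.\tag{2}$$

As in [2], only the multiplier is projected. The flow for $p=0$ is denoted by $\varphi_t$. It *contracts* in a distance $\mathrm d$ if $\mathrm d(\varphi_tz,\varphi_tz')\le e^{-ct}\mathrm d(z,z')$ for some $c>0$.

Differences are written $z_1-z_2=\zeta=(\xi,\delta)$. Averaging the Hessian gives

$$G(z_1)-G(z_2)=J_H\zeta,\qquad J_H=\begin{bmatrix}H&A^T\\-A&0\end{bmatrix},\qquad \mu I\preceq H=H^T\preceq\ell I.$$

The letter $H$ always denotes such a matrix. It satisfies $\|H\xi\|^2\le\ell\,\xi^TH\xi$.

**Remark 1.** For every $R\succ0$, the $R$-inner product of $R^{-1}J_H\zeta$ and $\zeta$ equals $\xi^TH\xi$, which vanishes at $\xi=0$. Hence $R^{-1}G$ is never strongly monotone in the metric $R$, contrary to the conclusion of [1, Section 3.1]. The matrix computation there concerns the Euclidean inner product. The metric that defines the dynamics must be distinguished from the one that measures contraction.

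### 2.1 Obstruction to a Riemannian metric

**Theorem 2.1.** *Let $\Lambda=\mathbb R^m_+$, and suppose that constraint $i$ is weakly active: $\lambda_i^*=(Ax^*-b)_i=0$. Then there is no continuous Riemannian metric in whose distance $\varphi_t$ contracts near $z^*$.*

*Proof.* Suppose $M(z)$ is such a metric. Its distance satisfies $\mathrm d(z,z')/\|z-z'\|_{M(\bar z)}\to1$ as $z,z'\to\bar z$. Put $e=(0,e_i)$.

Choose $\bar z$ near $z^*$ with $\bar\lambda_i=0$, all other multipliers positive, and $(A\bar x-b)_i=-\gamma<0$. For $y\perp e$ and small $\eta>0$, follow $\bar z$ and $\bar z+\eta(y+e)$ for time $2\eta/\gamma$. Both $i$th multipliers are then zero, and the difference is $\eta y+O(\eta^2)$. Thus $\|y\|_{M(\bar z)}\le\|y+e\|_{M(\bar z)}$ for all $y\perp e$. This forces $M(\bar z)e$ to be parallel to $e$. By continuity, $M(z^*)e$ is parallel to $e$.

Let $\mathcal I$ be the active set. Start two trajectories at $z^*+\eta(0,\mathbf 1_{\mathcal I})$ and at this point plus $\eta e$. They stay within $O(\eta)$ of $z^*$. Hence, for a time independent of $\eta$, the multipliers in $\mathcal I$ stay positive and the others stay zero. During that time the dynamics is $C^1$. As $\eta\to0$, the difference divided by $\eta$ tends to the solution of the linearized equation, which is

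$$e-t(A^Te_i,0)+O(t^2).$$

The first two terms are $M(z^*)$-orthogonal. The norm of this vector is therefore $\|e\|_{M(z^*)}+O(t^2)$, which contradicts contraction. ∎

For every $f$ and $A$, the hypothesis holds when $b=A\arg\min f$.

### 2.2 Removal of the input

The counterexamples below are first built with an input. The next lemma makes them autonomous.

Fix $A$, $\Lambda$ and $h\in(\mu,\ell)$. Consider (2) with $f=\frac h2\|x\|^2$ and $b=0$. Let $\Gamma(T)$ be the supremum of $\|\zeta(T)\|/\|\zeta(0)\|$ over pairs of solutions with a common bounded input.

**Lemma 2.2.** *For every countable set of times, there is $f\in C^\infty(\mathbb R^{n+1})$ satisfying Assumption 1 with the following property. For the matrix $[A\ \ 0]$ and $b=0$, the saddle point is $0$. At each of the given times $T$, the map $\varphi_T$ has Lipschitz constant at least $\Gamma(T)$ on every neighbourhood of $0$.*

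*Proof.* Choose a sequence of times $T_k$, inputs $p_k$ and initial pairs such that, for each given $T$, the ratios tend to $\Gamma(T)$ along a subsequence with $T_k=T$. By (1), one may take $p_k=(p_k^x,p_k^\lambda)\in C_c^\infty(0,T_k)$. The substitution $x\mapsto x+Bp_k^\lambda(t)$ removes the dual input and preserves the endpoints. So assume $p_k^\lambda=0$.

Choose $s_k\downarrow0$ such that the intervals $[s_ke^{-hT_k},s_k]$ are disjoint. Define $\phi_k$, supported in the $k$th interval, by $\phi_k(s_ke^{-ht})=-p_k^x(t)$. Let $\chi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ equal the identity near $0$, and set

$$f(x,s)=\tfrac h2(\|x\|^2+s^2)+\sum_k\eta_k\,\chi(x)^T\phi_k(s).$$

If $\eta_k>0$ decreases fast enough, then $f$ is smooth, satisfies Assumption 1, and has $\nabla f(0)=0$.

Start at $s=s_k$, with the $k$th initial pair multiplied by $\eta_k$. Since $\Lambda$ is a cone, $\tilde z=(x,\lambda)/\eta_k$ solves the quadratic system with input $(-\phi_k(s),0)$, while

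$$\dot s=-hs-\eta_k^2\,\tilde x^T\phi_k'(s).$$

These equations hold as long as $x$ is near $0$ and $s$ avoids the other supports. By (1), $\tilde z$ is bounded on $[0,T_k]$ independently of $\eta_k$. For small $\eta_k$ the equations therefore hold on all of $[0,T_k]$, and $s=s_ke^{-ht}+O(\eta_k^2)$.

By (1) again, $\tilde z$ tends to the solution with input $p_k$ as $\eta_k\to0$. Choose $\eta_k$ so small that the ratio drops by at most $1/k$ and the initial points tend to $0$. ∎

## 3 Projected primal-dual dynamics over a normed space

In this section $\Lambda=\mathbb R^m_+$. Put

$$\rho=\min\Big\{\frac{q_1}{\ell},\frac{\mu}{\sqrt\kappa}\Big\},\qquad\varepsilon=\frac\rho8,\qquad c_\star=\frac\rho{11},$$

and define

$$\|\zeta\|_\star^2=\|\xi\|^2+\sum_{i=1}^m\big(\delta_i^2+2\delta_iw_i\big)_+,\qquad w=\varepsilon B^T\xi.\tag{3}$$

Equivalently, $\|\zeta\|_\star^2=\max_SV_S(\zeta)$, where $V_S=\|\xi\|^2+\|\delta_S\|^2+2\delta_S^Tw$. Cross terms of this kind appear in [6, 7], and maxima of quadratic forms are a classical tool for differential inclusions [17]. Maximizing over coordinate faces is what reconciles the cross term with the projection.

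Since $\rho^2\le\mu q_1/\ell\le q_1$, one has $\|w\|\le\|\xi\|/8$. Thus $V_S$ lies between $\frac78$ and $\frac98$ times $\|\xi\|^2+\|\delta_S\|^2$. It follows that (3), a maximum of seminorms, defines a norm with

$$\tfrac78\|\zeta\|^2\le\|\zeta\|_\star^2\le\tfrac98\|\zeta\|^2.$$

### 3.1 Strong monotonicity in the new norm

**Proposition 3.1.** *Let $\dot\zeta=-J_{H(t)}\zeta-(0,r)+p$, where $r_i\delta_i\ge0$ for all $i$. Then, almost everywhere,*

$$\tfrac12\tfrac d{dt}\|\zeta\|_\star^2\le-c_\star\|\zeta\|_\star^2+\|\zeta\|_\star\|p\|_\star.$$

*Proof.* Fix a time at which the equation holds and $\|\zeta\|_\star^2$ is differentiable. Let $S=\{i:\delta_i^2+2\delta_iw_i>0\}$. The function $\|\zeta\|_\star^2-V_S(\zeta)$ has a minimum at this time, so it suffices to differentiate $V_S$.

By the Cauchy–Schwarz inequality for $V_S$, the input contributes at most $\|\zeta\|_\star\|p\|_\star$. Since $AB=I$, the remaining terms of $\frac12\dot V_S$ are

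$$-\xi^TH\xi-\varepsilon\|\delta_S\|^2-(\delta+w)_S^Tr+(w_S-\delta_{S^c})^TA\xi-\varepsilon(B\delta_S)^TH\xi.\tag{4}$$

For $i\in S$, one has $\delta_i(\delta_i+w_i)>0$, so the third term is nonpositive. For $i\notin S$, one has $|\delta_i|\le2|w_i|$, so the fourth term is at most

$$2\|w\|\|A\xi\|\le2\varepsilon\sqrt\kappa\|\xi\|^2\le\tfrac\mu4\|\xi\|^2.$$

The last term is at most

$$\tfrac\varepsilon8\|\delta_S\|^2+\tfrac{2\varepsilon}{q_1}\|H\xi\|^2\le\tfrac\varepsilon8\|\delta_S\|^2+\tfrac14\xi^TH\xi.$$

Hence (4) is at most $-\frac\mu2\|\xi\|^2-\frac78\varepsilon\|\delta_S\|^2\le-\frac79\varepsilon V_S\le-c_\star V_S$. ∎

### 3.2 Exponential stability

**Theorem 3.2.** *Any two solutions of (2), with inputs $p_1$ and $p_2$, satisfy*

$$\|\zeta(t)\|_\star\le e^{-c_\star t}\|\zeta(0)\|_\star+\int_0^te^{-c_\star(t-s)}\|p_1(s)-p_2(s)\|_\star\,ds.$$

*In particular, for all $z,z'\in\Omega$,*

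$$\|\varphi_tz-\varphi_tz'\|\le1.14\,e^{-c_\star t}\|z-z'\|,$$

*and $z^*$ is globally exponentially stable.*

*Proof.* The normal cone of the orthant is monotone in each coordinate separately. Thus the difference $r$ of the two normal vectors satisfies $r_i\delta_i\ge0$. Apply Proposition 3.1 and Grönwall's inequality. ∎

The norm and the rate do not depend on $b$ or on the active set. The same proof covers mixed equalities and inequalities, and box constraints on the multiplier.

**Corollary 3.3.** *Let $0<\alpha\le c_\star/[4(\ell+\sqrt{q_2})^2]$ and $\beta>0$. The map $T_\alpha(z)=P_\Omega(z-\alpha G(z))$ and the Euclidean dynamics $\dot z=\beta(T_\alpha(z)-z)$ of [1] both contract in $\|\cdot\|_\star$.*

*Proof.* The projection fixes $\xi$ and multiplies each $\delta_i$ by a number in $[0,1]$. This does not increase (3).

Proposition 3.1 gives $\|e^{-tJ_H}\|_\star\le e^{-c_\star t}$, and hence $\|(I+\alpha J_H)^{-1}\|_\star\le(1+\alpha c_\star)^{-1}$. Also $\|J_H^2\|_\star\le2(\ell+\sqrt{q_2})^2$. The identity $I-\alpha J_H=(I+\alpha J_H)^{-1}(I-\alpha^2J_H^2)$ shows that $T_\alpha$ has Lipschitz constant at most

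$$\theta=\frac{1+\alpha c_\star/2}{1+\alpha c_\star}<1.$$

Variation of constants gives the rate $\beta(1-\theta)$ for the differential equation. ∎

**Corollary 3.4.** *Consider a feasible problem $\min f(x)$ subject to $g(x)\le0$, where $f$ and the $g_i$ are convex and $C^2$, and $\nabla^2f\succeq\mu I$. Suppose the active gradients at the minimizer are linearly independent. Then there is $c>0$ such that, for every bounded set of initial points, the PD dynamics satisfies $\|\zeta(t)\|\le Ce^{-ct}\|\zeta(0)\|$ with some $C$.*

*Proof.* The flow is nonexpansive, and every trajectory converges to the unique saddle point [5]. Convergence is therefore uniform on bounded sets. After a common time, all the trajectories lie in a prescribed small ball about $z^*$. There the inactive constraints are uniformly negative, so their multipliers vanish after a further common time and stay zero.

The remaining coordinates satisfy Proposition 3.1, with $H$ the primal Hessian of the Lagrangian at $z^*$, with $A$ the active Jacobian, and with $\|p\|_\star\le\eta\|\zeta\|_\star$. Here $\eta$ tends to zero with the radius of the ball. Choose the ball so that $\eta\le c_\star/2$. If no constraint is active, the remaining system is the gradient flow of $f$, which contracts. ∎

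### 3.3 Sharpness of the rate

For equality constraints one can take $S$ to be all indices in (4). The fourth term becomes $\varepsilon\xi^TBA\xi\le\varepsilon\|\xi\|^2$, which permits a rate of order $\min\{q_1/\ell,\mu\}$. The next theorem shows that the additional factor $\sqrt\kappa$ is a true cost of the projection.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. For all $\mu,\ell,q_1,q_2$, there is a problem for which the estimate $\|\varphi_tz-\varphi_tz'\|\le2e^{-ct}\|z-z'\|$, for all $t,z,z'$, requires*

$$c\le C\min\Big\{\frac{q_1}\ell,\ \frac{\mu\log^2(2\kappa)}{\sqrt\kappa}\Big\}.$$

*Proof.* Take $n=m=1$, $f=\frac h2x^2$, $A=\sqrt{q_1}$ and $b<0$. Near $z^*$ the characteristic polynomial is $s^2+hs+q_1$, so $c\le\min\{h/2,2q_1/h\}$. The choice $h=\ell$ gives the first bound, and $h=\mu$ gives the second for bounded $\kappa$.

For large $\kappa$, the plan is to build an undamped periodic difference whose primal part is very small. Below, $C$ denotes absolute constants.

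*Step 1: one waveform.* Let $d$ be a large integer. Put $\sigma^2=d\,9^{-d}$, $t_0=\arcsin d^{-1/2}$, and $E=\{t:\sin^2t\le1/d\}$. Define

$$u(t)=\big(\tfrac1d-\sin^2t\big)\sin t=u_1\sin t+u_3\sin3t,\qquad u_1=\tfrac1d-\tfrac34,\quad u_3=\tfrac14.$$

For $0\le\tau\le\sigma$ and $|t|\le t_0$, set

$$y_\tau(t)=-\frac{u_1\sin t}{1-\tau^2}-\frac{u_3\sin3t}{9-\tau^2}+\gamma\,\frac{\sin\tau t}\tau.$$

Here $\gamma$ is fixed by $\dot y_\tau(t_0)=0$, and the last fraction means $t$ when $\tau=0$. Extend $y_\tau$ as a constant on $[t_0,\pi-t_0]$, and then by $y_\tau(t+\pi)=-y_\tau(t)$. The result is odd and $C^1$. It solves $\ddot y+\tau^2y=u$ on $E$ and $\dot y=0$ off $E$. Also $y_\tau=y_0+O(\tau^2)$ uniformly.

Put $v_k(\tau)=-\frac{k^2}\pi\int_0^{2\pi}y_\tau\sin kt\,dt$ for $k=1,3$. Since $\ddot y_0=u\mathbf 1_E$ and $\sin3t=(3-4\sin^2t)\sin t$,

$$v_1(0)=\frac1\pi\int_0^{2\pi}\big(\tfrac1d-\sin^2t\big)_+\sin^2t\,dt\ge\frac{d^{-5/2}}C,\qquad 3-\frac4d\le\frac{v_3(0)}{v_1(0)}\le3.$$

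For $1\le j\le d$, let $\omega_j=3^{j-1}$, $\tau_j=\sigma/\omega_j$, $g_j^-=-u_1v_1(\tau_j)$ and $g_j^+=u_3v_3(\tau_j)$. Since $\sigma$ is exponentially small, for large $d$ one has

$$g_j^\pm\ge d^{-5/2}/C,\qquad g_j^+/g_j^-\le1+2/d.\tag{5}$$

*Step 2: a cascade of frequencies.* Set $a_0=1$ and $g_0^+=1-\sigma^2$. Define $F_j=g_j^+a_j^2$, with positive amplitudes given by

$$g_{j+1}^-a_{j+1}^2=(1-9^{j-d})F_j,\qquad 0\le j<d.$$

By (5), $F_j\le(1+2/d)^d\le e^2$. In the space $L^2([0,2\pi],d\phi/\pi)^{d+1}$, define curves $Y(t)$ and $U(t)$ by

$$Y_0=\sin(t+\phi),\qquad U_0=-(1-\sigma^2)Y_0,$$

$$Y_j=a_j\omega_j^{-2}y_{\tau_j}(\omega_jt+\phi),\qquad U_j=a_ju(\omega_jt+\phi)\qquad(1\le j\le d).$$

Then $\ddot Y+\sigma^2Y=U-r$, where $r$ is bounded and vanishes wherever $\dot Y\ne0$.

Write $U=\sum_{j=0}^dU^{(j)}$, where $U^{(j)}$ is the part with time frequency $3^j$. It consists of the third harmonic of $U_j$ (all of $U_0$ if $j=0$) and the first harmonic of $U_{j+1}$. Terms with index $d+1$ are omitted. Each $U^{(j)}$ moves on a circle in a fixed plane, and these planes are mutually orthogonal. Let $\Pi_j$ be the projection onto the $j$th plane.

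Since $y_\tau$ is odd, $\langle Y,\dot U^{(j)}\rangle=0$. Moreover,

$$\langle Y,U^{(j)}\rangle=-9^{-j}\big(F_j-g_{j+1}^-a_{j+1}^2\big)=-9^{-d}F_j.$$

Consequently

$$W=\sum_{j=0}^d\frac{9^d\|U^{(j)}\|^2}{F_j}\,\Pi_j\succeq0$$

satisfies $WY=-U$ and $\langle Y,WY\rangle=9^{-d}\sum_jF_j\le C\sigma^2$. From $\|U^{(j)}\|^2\le a_j^2+a_{j+1}^2$ and (5), one also gets $\|W\|\le C9^dd^{5/2}$.

Set $A=(\sigma^2I+W)^{1/2}$, $\xi=-AY$ and $\delta=\dot Y$. The condition number of $A^2$ is at most $C\,81^dd^{3/2}$. Take the largest $d$ for which this bound is at most $\kappa$. Then $d\le C\log\kappa$ and $9^{-d}\le Cd^{3/4}/\sqrt\kappa$.

The norms $\|\xi\|$ and $\|\delta\|$ are constant in time, and $\|\delta\|\ge\|\dot Y_0\|=1$. Wirtinger's inequality in $\phi$ gives $\|Y\|\le\|\delta\|$. Thus

$$\|\xi\|^2=\sigma^2\|Y\|^2+\langle Y,WY\rangle\le C\sigma^2\|\delta\|^2\le\vartheta\|\zeta\|^2,\qquad\vartheta=\frac{C\log^2\kappa}{\sqrt\kappa}.\tag{6}$$

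*Step 3: finite dimension.* Multiply $A$, $r$ and the speed of the motion by $\sqrt{q_1}/\sigma$. Assumption 2 now holds, and (6) is unchanged.

Replace the circle of phases by $K>6$ equally spaced points of weight $2/K$. The planes remain orthogonal, and $W$ is defined with the same coefficients. Riemann sums of the Lipschitz functions involved converge uniformly in time. In a finite-dimensional Euclidean space one therefore obtains

$$\dot\xi=-A^T\delta,\qquad\dot\delta=A\xi-r+e_K,\qquad r_i\delta_i=0,$$

where $\sup_t\|e_K\|\to0$. The norms of $\xi$ and $\delta$ converge uniformly to their previous constant values.

*Step 4: actual trajectories.* Fix $h\in(\mu,\min\{\ell,2\mu\})$, $f=\frac h2\|x\|^2$ and $b=0$. Put $z_1=(\xi,\delta_+)$ and $z_2=(0,\delta_-)$. Then $(0,-r_-)\in N_\Omega(z_1)$ and $(0,-r_+)\in N_\Omega(z_2)$.

The curve $z_2$ solves (2) with the bounded input $p=\dot z_2+G(z_2)-(0,r_+)$. The curve $z_1$ solves it with input $p+(h\xi,e_K)$. Let $\hat z$ be the solution with input $p$ starting at $z_1(0)$, and let $\Delta=z_1-\hat z$. As in Haraux's comparison of damped and undamped motions [18],

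$$\tfrac12\tfrac d{dt}\|\Delta\|^2\le-h\|\Delta_x\|^2+h\xi^T\Delta_x+\|e_K\|\|\Delta\|\le\tfrac h4\|\xi\|^2+\|e_K\|\|\Delta\|.$$

At $T=1/(8h\vartheta)$, this gives $\|\Delta(T)\|\le\frac14\|\zeta(0)\|+o(1)$ as $K\to\infty$. Since $\hat z-z_2=\zeta-\Delta$, it follows that $\Gamma(T)\ge\frac12$ for large $K$. Lemma 2.2 yields an autonomous problem for which $2e^{-cT}\ge\frac12$. Hence $c\le16\mu\vartheta\log4$. ∎

## 4 Projected primal-dual dynamics over a convex cone

Let $\Lambda$ be general again, and let $\mathcal N$ be the set of unit outer normals at its smooth points. Let $\mathcal S$ be the closure of the set of finite products, including the identity, of the matrices

$$I-\theta\nu\nu^T,\qquad\nu\in\mathcal N,\quad0\le\theta\le1.$$

This is a compact semigroup of nonexpansive matrices, closed under transposition. For a unit vector $v$, define its *lossless orbit*

$$\mathcal O(v)=\{Sv:S\in\mathcal S,\ \|Sv\|=1\}.$$

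It consists of the directions into which the boundary can turn a multiplier difference without shortening it.

### 4.1 A necessary and sufficient condition

**Theorem 4.1.** *Fix $\Lambda,\mu,\ell,q_1,q_2$. The following are equivalent.*

*(a) $0\notin\operatorname{conv}\mathcal O(v)$ for every unit vector $v$.*

*(b) There is $c>0$ such that, for every $A$, some norm makes $\varphi_t$ contract at rate $c$ for all $f$ and $b$.*

*(c) Every problem satisfies $\|\varphi_tz-\varphi_tz'\|\le Ce^{-ct}\|z-z'\|$ near $z^*$, for some $C,c>0$ depending on the problem.*

*If (a) fails, there is a problem with $f\in C^\infty(\mathbb R^{m+1})$ for which every $\varphi_t$ has Lipschitz constant exactly one on every neighbourhood of $z^*$.*

*Proof.* Clearly (b) implies (c), and the last assertion shows that (c) implies (a).

*(a) implies (b).* Consider all linear systems

$$\dot\zeta=-J_{H(t)}\zeta-(0,D(t)\delta),\qquad D(t)=\sum_j\gamma_j(t)\nu_j\nu_j^T.\tag{7}$$

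Here the sum is finite, $\nu_j\in\mathcal N$, the $\gamma_j\ge0$ are bounded, and all coefficients are measurable. By piecewise constant approximation and the Lie product formula, the transition matrices of $\dot\delta=-D(t)\delta$ belong to $\mathcal S$.

The first claim is that $\|\zeta(1)\|/\|\zeta(0)\|$ is bounded away from one, uniformly over (7), $n$ and $A$. Otherwise there are solutions with $\|\zeta_k(0)\|=1$ and $\|\zeta_k(1)\|\to1$. Since $\frac12\frac d{dt}\|\zeta\|^2\le-\mu\|\xi\|^2$, one has $\int_0^1\|\xi_k\|^2\to0$. The $\xi_k$ are uniformly Lipschitz, so $\|\xi_k\|\to0$ and $\|\delta_k\|\to1$ uniformly on $[0,1]$. Integrating the primal equation and using Assumption 2 gives $\int_0^1\delta_k\to0$.

Pass to a subsequence with $\delta_k(0)\to v$. Variation of constants gives $\delta_k(t)=S_k(t)v+o(1)$ uniformly, with $S_k(t)\in\mathcal S$. By compactness, $\operatorname{dist}(\delta_k(t),\mathcal O(v))\to0$ uniformly. Hence $0\in\operatorname{conv}\mathcal O(v)$, contrary to (a).

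All solutions of (7) therefore satisfy $\|\zeta(t)\|\le Ce^{-ct}\|\zeta(0)\|$. Following [17], define $|\zeta_0|=\sup e^{ct}\|\zeta(t)\|$, taken over $t\ge0$ and all solutions starting at $\zeta_0$. This is a norm. The family (7) is closed under concatenation, so $|\zeta(t)|\le e^{-ct}|\zeta(0)|$.

To transfer this estimate to (2), take a dense sequence $\nu_j$ in $\mathcal N$ and set

$$\psi_k(\lambda)=\tfrac k2\sum_{j\le k}(\nu_j^T\lambda)_+^2,\qquad\dot z_k=-G(z_k)-(0,\nabla\psi_k(\lambda_k)),\qquad z_k(0)=z_0\in\Omega.$$

If $\mathcal N$ is empty, take $\psi_k=0$. The difference of two solutions of this equation solves a system (7). By monotonicity the speed is nonincreasing, so $\|\dot z_k\|\le\|G(z_0)\|$. For $y\in\Omega$, convexity gives

$$(\dot z_k+G(z_k))^T(z_k-y)\le-\psi_k(\lambda_k)\le0.$$

Along a subsequence, $z_k$ converges locally uniformly and $\dot z_k$ converges weakly. The displayed inequality bounds $\psi_k(\lambda_k)$, so the limit lies in $\Omega$ by Proposition 1.2. The same inequality shows that the limit solves (2) with $p=0$. By uniqueness the whole sequence converges, and the contraction estimate passes to the limit.

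*The last assertion.* Take $A=\sqrt{q_1}I_m$ in the quadratic system of Section 2.2, and put $J=J_{hI}$. Call a matrix $\Phi$ *realizable in time $T$* if the following holds: from any pair in $\Omega$ with difference $\zeta$, a common bounded input acting for time at least $T$ can bring the difference arbitrarily close to $\Phi\zeta$. Realizability is preserved under limits, and under products, with the times adding.

Let $\nu$ be the normal at a smooth point $\bar\lambda$, and let $\theta<1$. Suppose $\nu^T\delta>0$. (In the opposite case exchange the two points; if $\nu^T\delta=0$ there is nothing to do.) Smoothness implies that every $y$ with $\nu^Ty<0$ satisfies $L\bar\lambda+y\in\Lambda$ for large $L$.

Ignoring $G$, translate the multipliers along straight segments to $L\bar\lambda$ and $L\bar\lambda-\delta$. Then apply an input in the direction $\nu$. The first multiplier stays fixed, and the second moves to $L\bar\lambda-(I-\theta\nu\nu^T)\delta$. For large $L$ all these segments lie in $\Lambda$. If the motion is completed in time $\tau$, then by (1) the omitted term $G$ changes the result by $O(\tau)$. Hence $\hat S=\operatorname{diag}(I,S)$ is realizable in time $0$ for every $S\in\mathcal S$.

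Also $e^{-tJ}$ is realizable in time $t$: translate the pair far into the interior, and hold $z_2$ fixed with $p=G(z_2)$.

Now suppose $\sum_i\pi_iS_iv=0$ is a finite convex combination with $\|S_iv\|=\|v\|=1$. Since $\|S_i\|\le1$, one has $S_i^TS_iv=v$. For $\xi=O(\tau)$, it follows that

$$\hat S_i^Te^{-\tau\pi_iJ}\hat S_i(\xi,v)=(\xi-\tau\pi_iA^TS_iv,\ v)+O(\tau^2).$$

Let $\Phi_\tau$ be the product of these matrices over $i$. It is nonexpansive and realizable in time $\tau$, and $\Phi_\tau(0,v)=(0,v)+O(\tau^2)$. Hence $\Phi_{T/k}^k(0,v)\to(0,v)$ as $k\to\infty$. Distances between solutions with a common input never increase, so $\Gamma(T)=1$ for all $T$.

Apply Lemma 2.2 at the integer times. The Lipschitz constant of $\varphi_t$ is nonincreasing in $t$ and at most one, so it equals one for all $t$. ∎

### 4.2 Polyhedral, second-order and semidefinite cones

**Corollary 4.2.** *Every polyhedral cone satisfies (a). Second-order cones of dimension at least three and positive semidefinite cones of order at least two violate (a), as does any product with such a factor.*

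The proof uses two familiar features of projections. Finitely many hyperplanes allow little motion without loss (see [20] for results of this kind). Many closely spaced projections can turn a vector almost without loss (as exploited in [19]).

*Proof.* For a polyhedral cone, $\mathcal N$ is finite. Fix $v$, and let $\gamma>0$ be a lower bound for the nonzero values of $|\nu^Tv|$. A step $\delta'=(I-\theta\nu\nu^T)\delta$ satisfies

$$\|\delta\|^2-\|\delta'\|^2\ge|\nu^T\delta|\,\|\delta-\delta'\|.$$

If $\nu\perp v$, the step does not increase $\|\delta-v\|$. Otherwise $|\nu^T\delta|\ge\gamma/2$ whenever $\|\delta-v\|\le\gamma/2$. By induction along any product starting at $v$,

$$\|\delta-v\|\le\tfrac2\gamma(1-\|\delta\|^2)\quad\text{as long as}\quad1-\|\delta\|^2\le\gamma^2/4.$$

Hence $\mathcal O(v)=\{v\}$.

For the other cones, $\mathcal N$ contains all vectors $(\cos\psi,\sin\psi,-1)/\sqrt2$, in orthonormal coordinates on some three-dimensional subspace. In the semidefinite case these are the matrices $-yy^T$, with $y$ a unit vector in a fixed plane.

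Let $\delta(t)$ be a piecewise smooth curve on the unit sphere of this subspace, whose tangent line makes an angle of $45^\circ$ with the vertical axis. Its tangent is parallel to an element of $\mathcal N$. On a smooth piece, projecting $\delta(t)$ onto $\dot\delta(t+\eta)^\perp$ gives $\delta(t+\eta)+O(\eta^2)$. Thus the whole curve lies in $\mathcal O(\delta(0))$.

In latitude $\phi$ and longitude $\psi$, the angle condition holds when

$$\dot\psi=|\dot\phi|\,\frac{\sqrt{\cos2\phi}}{\cos\phi}.$$

Let $\phi$ move back and forth between $0$ and $\pi/6$. Successive visits to the equator advance by a fixed angle in $(0,\pi/3]$, so their convex hull contains $0$. ∎

**Remark 2.** These counterexamples contract in no distance that is locally bi-Lipschitz equivalent to the Euclidean one. This excludes all continuous Riemannian and Finsler metrics. Their saddle point is nevertheless globally exponentially stable. Indeed, $z^*=0$ and $b=0$ give $\|\dot\lambda\|\le\|Ax\|$. With $S$ the full index set and $w=\varepsilon B^Tx$,

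$$\tfrac12\dot V_S(z)\le-x^THx-\varepsilon\|\lambda\|^2+\|w\|\|Ax\|-\varepsilon(B\lambda)^THx,$$

and the estimates following (4) apply.

## 5 Projected primal-dual dynamics over a Riemannian manifold

Following [1], now take both the gradient and the projection in a constant metric $R\succ0$, with blocks $R_{ij}$. Write $P_\Omega^R$ for the projection in $\|\cdot\|_R$. The dynamics of [1] and its tangent-cone version are

$$\dot z=\beta\big\{P_\Omega^R[z-\alpha R^{-1}G(z)]-z\big\},\qquad R\dot z\in-G(z)-N_\Omega(z).\tag{8}$$

**Definition.** The metric $R$ is *admissible* if there is $M\succ0$ such that $R^{-1}G$ is strongly monotone in the $M$-inner product and $P^R_\Omega$ is nonexpansive in $\|\cdot\|_M$ for every cone $\Lambda$.

**Theorem 5.1.** *The following are equivalent.*

*(a) $R$ is admissible.*

*(b) $AQR_{12}+R_{12}^TQA^T\succ0$ for some symmetric $Q$.*

*(c) The matrix $\cos\theta\,A^T+\mathrm i\sin\theta\,R_{12}$ is injective on $\mathbb C^m$ for every real $\theta$.*

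*In this case, for every $\Lambda$, both systems (8) contract in $\|\cdot\|_M$, the first for all $\beta>0$ and all sufficiently small $\alpha>0$.*

*Proof.* *(a) implies (b).* Take $\Lambda=\{\lambda:\nu^T\lambda\le0\}$ and $e=(0,\nu)$. Outside $\Omega$, the map $P^R_\Omega$ is the linear projection onto $e^\perp$ along $R^{-1}e$. A nonexpansive linear projection is orthogonal, so $MR^{-1}e$ is parallel to $e$.

This holds for all $\nu$. Thus $MR^{-1}$ is a positive scalar on $\{0\}\times\mathbb R^m$, and after scaling $M$ the scalar is one. The symmetric matrix $R^{-1}(M-R)R^{-1}$ then vanishes on that subspace. Therefore, for some symmetric $Q$,

$$M=R+R\operatorname{diag}(Q,0)R,\tag{9}$$

$$\zeta^TMR^{-1}J_H\zeta=\xi^TH\xi+(R_{11}\xi+R_{12}\delta)^TQ(H\xi+A^T\delta).\tag{10}$$

Strong monotonicity at $\xi=0$ gives (b).

*(b) implies (a).* Use $\eta Q$ in (9). For small $\eta>0$, $M$ is positive definite. For some $a,C>0$ independent of $H$ and $\eta$, expression (10) is at least

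$$\mu\|\xi\|^2+\eta\big(a\|\delta\|^2-C\|\xi\|\|\delta\|-C\|\xi\|^2\big),$$

which is positive definite for small $\eta$.

If $y=P^R_\Omega z$, then $R(z-y)\in N_\Omega(y)\subseteq\{0\}\times\mathbb R^m$. Hence $M(z-y)=R(z-y)$. Thus $P^R_\Omega=P^M_\Omega$, which is nonexpansive in $\|\cdot\|_M$.

*(b) implies (c).* If $v\ne0$ is in the kernel of the pencil, then one of $A^Tv$ and $R_{12}v$ is a purely imaginary multiple of the other. So $\operatorname{Re}\,(A^Tv)^*QR_{12}v=0$, contrary to (b).

*(c) implies (b).* This step follows Rantzer's proof of the Kalman–Yakubovich–Popov lemma [21]. If (b) fails, separation gives a nonzero $X\succeq0$ with $R_{12}XA+A^TXR_{12}^T=0$. Write $X=YY^T$ with $Y$ injective, and put $F_1=A^TY$ and $F_2=R_{12}Y$. Then

$$(F_1+F_2)(F_1+F_2)^T=(F_1-F_2)(F_1-F_2)^T,$$

so $F_1+F_2=(F_1-F_2)O$ for an orthogonal matrix $O$. An eigenvector $Oy=e^{\mathrm i\phi}y$ gives

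$$\big(\sin\tfrac\phi2\,A^T+\mathrm i\cos\tfrac\phi2\,R_{12}\big)Yy=0,$$

contrary to (c).

Finally, a small forward step of a strongly monotone Lipschitz map is a strict contraction. This proves the assertion for the first system in (8), as in Corollary 3.3. For the second, $MR^{-1}$ fixes normal vectors, so they contribute a nonpositive term to $\frac d{dt}\|\zeta\|_M^2$. ∎

**Corollary 5.2.** *No block-diagonal metric is admissible. Almost every metric is admissible, and so is the metric of [1],*

$$R=\begin{bmatrix}kI&A^T\\A&kI\end{bmatrix}^{-1},\qquad k>\sqrt{q_2}.$$

*There is also a metric with $\frac13I\preceq R\preceq3I$ for which the second system in (8) contracts at rate $\frac1{48}\min\{q_1/\ell,\mu\}$ for every cone.*

*Proof.* If $R_{12}=0$, condition (c) fails at $\theta=\pi/2$.

Multiplying the pencil by $B^T$ shows that (c) holds whenever $B^TR_{12}$ has no eigenvalue on the imaginary axis. The exceptions lie in a proper algebraic set, which has measure zero. For the metric of [1], $B^TR_{12}=-(k^2I-AA^T)^{-1}\prec0$.

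For the last claim, let $U=A^T(AA^T)^{-1/2}$ and $\|\zeta\|_R^2=\|\xi+U\delta\|^2+\|\delta\|^2$. Since $U^TU=I$, one has $\frac13I\preceq R\preceq3I$. Take $\eta=\frac16\min\{q_1/\ell,\mu\}$ and $Q=\eta A^T(AA^T)^{-3/2}A$. Then $QA^T=\eta U$ and $\|Q\|\le\eta/\sqrt{q_1}\le\frac16$, so $R\preceq M\preceq4I$. By Young's inequality, (10) is at least

$$\xi^TH\xi+\eta\Big(\tfrac12\|\delta\|^2-\tfrac32\|\xi\|^2-\tfrac3{2q_1}\|H\xi\|^2\Big)\ge\tfrac\eta2\|\zeta\|^2\ge\tfrac\eta8\|\zeta\|_M^2.\qquad∎$$

## 6 Conclusions and discussion

For linear inequalities, the classical PD dynamics already contracts, but the geometry that reveals this is in general not Riemannian. For second-order and semidefinite constraints, the boundary can rotate a multiplier difference so that its effect on the primal variable averages to zero, and contraction can fail altogether. An off-diagonal projection metric, as proposed in [1], removes this obstruction. A suitable choice also removes the factor $\sqrt\kappa$ from the rate.

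Two questions remain open. Theorems 3.2 and 3.5 differ by a factor $\log^2(2\kappa)$, and the examples of Theorem 3.5 have dimension growing with $\kappa$, so the exact rate is not determined, in particular in fixed dimension. Theorem 5.1 treats constant projection metrics only, and the state-dependent ones are not classified.
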